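# A short proof of the impossibility of estimating the distribution of a model averaging estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pötscher (2006) showed that the distribution function of Leung and Barron's model averaging estimator cannot be estimated uniformly consistently, even locally. A short, self-contained proof of this theorem is given. The proof raises the minimax lower bound from 1/2 to 1 and works for every radius of the local neighbourhood. A separate appendix removes the theorem's restrictions on the design.

*AMS subject classifications:* primary 62F10, 62F12; secondary 62C20, 62J05.

*Keywords and phrases:* model averaging, exponential weights, estimation of distribution, uniform consistency, minimax lower bound.

## 1. Introduction

The estimator of Leung and Barron [9] averages least squares estimators from competing regression models with data-dependent exponential weights. Its centered and scaled distribution depends on the unknown parameter, so inference calls for an estimator of that distribution. The main theorem of Pötscher [10, Theorem 13] says that, with two nested candidate models, every such estimator fails somewhere in a neighbourhood of order $n^{-1/2}$ of each point of the smaller model. In this paper we prove the whole theorem from elementary facts about the normal distribution.

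The only earlier proof known to us is the one in [10]. It computes finite-sample and limiting densities, proves their $L^1$-convergence, takes a second limit in the local parameter, and distinguishes three cases for the argument of the distribution function. It then applies general lower-bound results of Leeb and Pötscher [6, Lemmata 3.1, 3.5, A.1 and Corollary 3.4]. Two observations replace all of this. First, after a change of the local parameter, the limit of the estimand has a one-line formula, which shows that its values fill an interval (Section 3). Second, an estimator can be close to at most one of $N$ separated values in that interval. A single application of the Cauchy–Schwarz inequality then yields all three assertions of the theorem (Section 4). The Appendix, which this proof does not use, extends the result to correlated designs and to any number of additional regressors. That extension is anticipated, but not proved, in [10].

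The strategy of exploiting variation of the estimand along contiguous alternatives is that of Leeb and Pötscher [6, 7, 8]. The use of the continuous mapping theorem for model averaging estimators goes back to Hjort and Claeskens [5], and the monotone function $h$ of Section 3 appears in [10]. For Lasso-type estimators, Pötscher and Leeb [11] and Pötscher and Schneider [12] work with explicit distribution functions and tie the local parameter to the argument of the distribution function, as we do. [Their arguments rely on an atom in the distribution, which is absent here.] The Cauchy–Schwarz step is also a known device. It underlies the constrained risk inequalities of Brown and Low [2] and Duchi and Ruan [3], and for $N$ hypotheses it is a $\chi^2$-version of Fano's inequality; see Guntuboyina [4, Examples II.5 and II.8] and Baraud [1]. What we add is the reduction of the entire theorem to this device and formula (5), together with the strengthenings mentioned in the abstract.

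## 2. The model averaging estimator and a finite-sample representation

The setting is that of [10]. We observe
$$Y=X\beta+u,\qquad u\sim N(0,\sigma^2I_n),$$
with $\sigma>0$ known. The nonstochastic matrix $X=[X_1:X_2]$, which may change with $n$, has full column rank $k=k_1+k_2$, where $X_i$ has $k_i\ge1$ columns. Vectors in $\mathbb R^k$ and $k\times k$ matrices are partitioned accordingly, and inequalities between vectors are componentwise. We write $\mathbb P_{n,\vartheta}$ for the law of $Y$ when the parameter equals $\vartheta$, and put $Q_n=X'X/n$.

Let $\hat\beta(U)$ and $\hat\beta(R)$ be the least squares estimators over $\mathbb R^k$ and over $M_R=\{\beta:\beta_2=0\}$, respectively. For a tuning parameter $\alpha>0$, the model averaging estimator ([10], equations (1) and (2)) is
$$\tilde\beta=\hat\lambda\hat\beta(R)+(1-\hat\lambda)\hat\beta(U),\qquad \hat\lambda=\ell\big(\|X\hat\beta(U)-X\hat\beta(R)\|^2\big),\tag{1}$$
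where $\ell(s)=[1+\exp(\alpha s/\sigma^2-2\alpha k_2)]^{-1}$. The quantity to be estimated is
$$F_{n,\vartheta}(t)=\mathbb P_{n,\vartheta}\big(\sqrt n(\tilde\beta-\vartheta)\le t\big).$$
Throughout, $t\in\mathbb R^k$ and $\beta\in M_R$ are arbitrary but fixed, and
$$\vartheta_n(\gamma)=\beta+(0',\gamma')'/\sqrt n,\qquad\gamma\in\mathbb R^{k_2}.$$
For $w\in\mathbb R^k$ and positive definite $Q$ define the continuous function
$$H(w,Q,\gamma)=w-\ell(d'Qd)\,d,\qquad d=A_Q(w_2+\gamma),\qquad A_Q=\begin{bmatrix}-Q_{11}^{-1}Q_{12}\\ I_{k_2}\end{bmatrix}.$$

**Proposition 1.** *We have*
$$\sqrt n\big(\tilde\beta-\vartheta_n(\gamma)\big)=H(W_n,Q_n,\gamma),\tag{2}$$
*where $W_n=\sqrt n(\hat\beta(U)-\vartheta_n(\gamma))$ is $N(0,\sigma^2Q_n^{-1})$-distributed under $\mathbb P_{n,\vartheta_n(\gamma)}$.*

*Proof.* Put $d=\sqrt n(\hat\beta(U)-\hat\beta(R))$. Its second block is $W_{n,2}+\gamma$. Both residual vectors are orthogonal to $X_1$, so $X_1'Xd=0$, and hence $d=A_{Q_n}(W_{n,2}+\gamma)$. By (1), the left-hand side of (2) equals $W_n-\ell(d'Q_nd)d$. □

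## 3. Asymptotic properties

From now on we assume
$$Q_n\to Q,\qquad Q\text{ positive definite}.\tag{3}$$
Let $W\sim N(0,\sigma^2Q^{-1})$. By the continuous mapping theorem, (2) converges in distribution to $H(W,Q,\gamma)$.

**Proposition 2.** *Assume (3), $k_2=1$ and $Q_{12}=0$. Then*
$$G(\gamma)=\lim_{n\to\infty}F_{n,\vartheta_n(\gamma)}(t)\tag{4}$$
*exists for every $\gamma$, and the function $G$ is determined by $t,Q,\sigma,\alpha$. For every $\rho>0$, the set $\{G(\gamma):\|\gamma\|<\rho\}$ contains an interval of positive length.*

*Proof.* Put $\lambda(x)=\ell(Q_{22}x^2)$ and $h(x)=x-x\lambda(x)$. The function $h$ is odd and continuous, and on $[0,\infty)$ it equals $x$ times the positive increasing function $1-\lambda$. So $h$ is an increasing bijection of $\mathbb R$. Since $Q_{12}=0$, the blocks $W_1$ and $W_2$ are independent and
$$H(W,Q,\gamma)=\big(W_1',\ h(W_2+\gamma)-\gamma\big)'.$$
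No coordinate of this vector has an atom. Hence the limit (4) exists and equals $\mathbb P(W_1\le t_1)\,\mathbb P(h(W_2+\gamma)\le t_2+\gamma)$.

Now write $\gamma=h(x)-t_2$. The last event becomes $\{W_2+\gamma\le x\}$, and therefore
$$G\big(h(x)-t_2\big)=\mathbb P(W_1\le t_1)\;\mathbb P\big(W_2\le t_2+x\lambda(x)\big).\tag{5}$$
The right-hand side is a continuous, strictly increasing function of $x\lambda(x)$. As $\gamma$ runs through $(-\rho,\rho)$, the point $x$ runs through an open interval. On it $x\lambda(x)$ is not constant, being a non-constant real-analytic function on $\mathbb R$. The intermediate value theorem completes the proof. □

**Remark 3.** The theorem in [10] concerns just one suitable radius. For that purpose analyticity is not needed: take $\rho=|t_2|+1$ and let $x$ run from $0$ to $1$ in (5).

## 4. Estimating the finite-sample distribution: the impossibility result

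By an estimator $\hat F_n(t)$ we mean any real-valued measurable function of the data. Given $\rho_0>0$, its local worst-case error probability is
$$R_n(\hat F_n,\delta)=\sup_{\|\vartheta-\beta\|<\rho_0/\sqrt n}\mathbb P_{n,\vartheta}\big(|\hat F_n(t)-F_{n,\vartheta}(t)|>\delta\big).$$
The next theorem contains Theorem 13 of [10], which has "some $\rho_0$" in place of "every $\rho_0$" and "$\ge1/2$" in place of "$=1$" in (9).

**Theorem 4.** *Assume (3), $k_2=1$ and $Q_{12}=0$. Let $\beta\in M_R$ and $t\in\mathbb R^k$. For every $\rho_0\in(0,\infty)$ there is a $\delta_0>0$, depending only on $\rho_0,t,Q,\sigma,\alpha$, with the following properties. If*
$$\mathbb P_{n,\beta}\big(|\hat F_n(t)-F_{n,\beta}(t)|>\delta\big)\to0\quad\text{for every }\delta>0,\tag{6}$$
*then*
$$R_n(\hat F_n,\delta_0)\to1.\tag{7}$$
*Furthermore, with infima taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat F_n(t)}R_n(\hat F_n,\delta_0)>0\tag{8}$$
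*and*
$$\sup_{\delta>0}\ \liminf_{n\to\infty}\ \inf_{\hat F_n(t)}R_n(\hat F_n,\delta)=1.\tag{9}$$

*Proof. Step 1: One inequality.* With $a=X(\vartheta-\beta)$, the density of $\mathbb P_{n,\vartheta}$ with respect to $\mathbb P_{n,\beta}$ is $\exp\{a'(Y-X\beta)/\sigma^2-\|a\|^2/(2\sigma^2)\}$. Its second moment under $\mathbb P_{n,\beta}$ is $\exp(\|a\|^2/\sigma^2)$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\mathbb P_{n,\vartheta}(E)^2\le\exp\big(\|X(\vartheta-\beta)\|^2/\sigma^2\big)\,\mathbb P_{n,\beta}(E).\tag{10}$$
For $\vartheta=\vartheta_n(\gamma)$ with $\|\gamma\|<\rho_0$, the exponential factor converges to $\exp(\gamma'Q_{22}\gamma/\sigma^2)$, which is less than $K:=\exp(\rho_0^2\operatorname{trace}(Q)/\sigma^2)$.

By Proposition 2, the set $\{G(\gamma):\|\gamma\|<\rho_0\}$ contains an interval $[p,p+\Delta]$ with $\Delta>0$. Fix an integer $N>K$ (so $N\ge2$) and put $\delta_N=\Delta/(5N)$. Choose $\gamma_1,\dots,\gamma_N$ of norm less than $\rho_0$ with $G(\gamma_j)=p+j\Delta/N$, and set
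$$f_{nj}=F_{n,\vartheta_n(\gamma_j)}(t),\qquad E_{nj}=\{|\hat F_n(t)-f_{nj}|\le\delta_N\}.$$
For all $n$ beyond a threshold that does not depend on the estimator, the numbers $f_{nj}$ are pairwise more than $4\delta_N$ apart, and (10) gives
$$1-R_n(\hat F_n,\delta_N)\le\min_j\mathbb P_{n,\vartheta_n(\gamma_j)}(E_{nj})\le\Big(K\min_j\mathbb P_{n,\beta}(E_{nj})\Big)^{1/2}.\tag{11}$$

*Step 2: The three assertions.* The events $E_{n1},\dots,E_{nN}$ are disjoint, so the last minimum is at most $1/N$. Thus
$$\liminf_{n\to\infty}\ \inf_{\hat F_n(t)}R_n(\hat F_n,\delta_N)\ge1-\sqrt{K/N}>0.$$
Letting $N\to\infty$ proves (9). Taking $N=\lfloor K\rfloor+1$ and $\delta_0=\delta_N$ proves (8), and this $\delta_0$ depends only on the stated quantities.

Finally, for each large $n$, one of $f_{n1},f_{n2}$ is more than $2\delta_0$ away from $F_{n,\beta}(t)$. The corresponding event $E_{nj}$ is contained in $\{|\hat F_n(t)-F_{n,\beta}(t)|>\delta_0\}$. Under (6), the right-hand side of (11) therefore tends to zero, which is (7). □

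**Remark 5.** (i) Adjoining an independent randomization variable to $Y$ does not change the likelihood ratio. The proof therefore covers randomized estimators as it stands; compare Remark 14 in [10].

(ii) The proof in [10] notes that $\delta_0$ may be any positive number below half the oscillation of $G$ on $\{\|\gamma\|<\rho_0\}$. This also follows from (10). Choose $\varepsilon>0$ and $\gamma_1,\gamma_2$ in that ball with $|G(\gamma_1)-G(\gamma_2)|>2\delta_0+2\varepsilon$, and define $E_{n1},E_{n2}$ with threshold $\delta_0$. For large $n$, one of them lies in $\{|\hat F_n(t)-F_{n,\beta}(t)|>\varepsilon\}$, which gives (7). They are also disjoint. So, writing $R=R_n(\hat F_n,\delta_0)$ and using (10) with $\vartheta_n(\gamma_1)$ in place of $\beta$,
$$(1-R)^2\le\mathbb P_{n,\vartheta_n(\gamma_2)}(E_{n2})^2\le K^4\,\mathbb P_{n,\vartheta_n(\gamma_1)}(E_{n2})\le K^4R.$$
This gives (8).

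## Appendix A: General designs

The assumptions $k_2=1$ and $Q_{12}=0$ entered Theorem 4 only through Proposition 2. Without them we replace formula (5) by a comparison of two densities on a half-space. The map $T$ below and its Jacobian occur in [10, Lemmata 15 and 16]; we rederive what we use.

**Proposition 6.** *Assume only (3), with $k_1,k_2\ge1$ given. Then the conclusions of Proposition 2 hold for all sufficiently large $\rho$. Consequently, the conclusions of Theorem 4 hold for some $\rho_0$ and $\delta_0$ depending only on $t,Q,\sigma,\alpha$.*

*Proof. Step 1: Existence and continuity of $G$.* Put $A=A_Q$ and $M=\sigma(A'QA)^{-1/2}$. Then
$$W=(V',0')'+AMZ,$$
where $V=W_1+Q_{11}^{-1}Q_{12}W_2\sim N(0,\sigma^2Q_{11}^{-1})$ and $Z=M^{-1}W_2\sim N(0,I_{k_2})$ are independent. For $v\in\mathbb R^{k_2}$ write $\omega=\omega(v)=\ell(\sigma^2\|v\|^2)$ and $T(v)=(1-\omega)v$. The definition of $H$ gives
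$$H(W,Q,M\mu)=(V',0')'+AM\big(T(Z+\mu)-\mu\big),\qquad\mu\in\mathbb R^{k_2}.\tag{12}$$
By the argument used for $h$, the map $T$ sends each ray from the origin bijectively onto itself. Its derivative is $(1-\omega)(I+2\alpha\omega vv')$, with determinant
$$J(v)=(1-\omega)^{k_2}(1+2\alpha\omega\|v\|^2)>0.$$
Thus $T$ is a diffeomorphism, and (12) has a Lebesgue density. It follows that the limit (4) exists and equals $\mathbb P(H(W,Q,\gamma)\le t)$.

For each realization of $W$, the vector (12) is continuous in $\mu$ and tends to $W$ as $\|\mu\|\to\infty$. Hence $G$ is continuous and tends to $\mathbb P(W\le t)$ at infinity. By the intermediate value theorem, it suffices to find one $\mu$ with $G(M\mu)<\mathbb P(W\le t)$.

*Step 2: Choice of $\mu$.* Let $\psi(z)=\mathbb P((V',0')'+AMz\le t)$. The set $\{\psi>0\}=\{z:Mz\le t_2\}$ has positive Lebesgue measure and lies in a half-space $\{z:e'z\ge-c\}$ with $\|e\|=1$ and $c>0$. Take $\mu=re$ with $r\ge2c$, and let $\phi$ be the density of $Z$. Writing $z=T(v)-\mu$ and changing variables in the second integral, we have
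$$G(M\mu)=\int\psi(z)\,\phi(v-\mu)\,dv,\qquad \mathbb P(W\le t)=\int\psi(z)\,\phi(z)J(v)\,dv.\tag{13}$$
Suppose $\psi(z)>0$. Then
$$\|v\|\ge\|T(v)\|\ge e'(z+re)\ge r/2,\qquad T(v)'z=\|z\|^2+re'z\ge-rc.$$
Since $v$ is a positive multiple of $T(v)$, these bounds give $v'z\ge-2c\|v\|$. Using $v-\mu=z+\omega v$, we obtain
$$\begin{aligned}\log\frac{\phi(z)J(v)}{\phi(v-\mu)}&=\log J(v)+\omega v'z+\tfrac12\omega^2\|v\|^2\\&\ge k_2\log(1-\omega)+\log(1+2\alpha\omega\|v\|^2)-2c\,\omega\|v\|.\end{aligned}$$
The last expression is a function of $\|v\|$ that does not involve $r$. As $\|v\|\to\infty$ we have $\omega\|v\|^2\to0$, so its ratio to $\omega\|v\|^2$ tends to $2\alpha>0$. For $r$ large it is therefore positive whenever $\|v\|\ge r/2$. The second integrand in (13) then strictly exceeds the first wherever $\psi(z)>0$, and so $G(M\mu)<\mathbb P(W\le t)$. □

## References

[1] Baraud, Y. (2018). About the lower bounds for the multiple testing problem. arXiv:1807.05410.

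[2] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[3] Duchi, J. C. and Ruan, F. (2018). A constrained risk inequality for general losses. arXiv:1804.08116.

[4] Guntuboyina, A. (2011). Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Trans. Inform. Theory* **57** 2386–2399.

[5] Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *J. Amer. Statist. Assoc.* **98** 879–899.

[6] Leeb, H. and Pötscher, B. M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory* **22** 69–97.

[7] Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Ann. Statist.* **34** 2554–2591.

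[8] Leeb, H. and Pötscher, B. M. (2008). Can one estimate the unconditional distribution of post-model-selection estimators? *Econometric Theory* **24** 338–376.

[9] Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

[10] Pötscher, B. M. (2006). The distribution of model averaging estimators and an impossibility result regarding its estimation. In *Time Series and Related Topics*, IMS Lecture Notes–Monograph Series **52** 113–129. arXiv:math/0702781.

[11] Pötscher, B. M. and Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. *J. Multivariate Anal.* **100** 2065–2082.

[12] Pötscher, B. M. and Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *J. Statist. Plann. Inference* **139** 2775–2790.
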